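# A SHORT PROOF OF THE LIPSCHITZ CRITERION FOR UNIQUE SOLVABILITY IN GENERALIZED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *Sznajder and Gowda studied a class of square piecewise affine systems with branching number at most four that includes the square horizontal, vertical, and mixed linear complementarity problems. They proved that an everywhere nonempty solution map of such a system is Lipschitzian exactly when it is single-valued. We give a short, self-contained proof of their theorem in full. It uses no covering spaces, degree theory, invariance of domain, or induction on the dimension.*

## 1 Introduction

This note concerns the link between Lipschitz stability and uniqueness for piecewise affine equations. Murthy, Parthasarathy, and Sabatini [10] proved that a linear complementarity problem which is solvable for every right-hand side has a Lipschitzian solution map precisely when its solutions are unique. Sznajder and Gowda [15, Theorem 3] extended this to a class of square piecewise affine systems with branching number at most four. Our aim is a simple and complete proof of their result, which is Theorem 3 below.

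The argument in [15] is a reduction to two substantial theorems. The first, due to Gowda and Sznajder [4], [5], says that a piecewise affine map of $\mathbb R^d$ to itself is onto with a Lipschitzian inverse exactly when it is coherently oriented. The second is the branching number theorem of Kuhn and Löwen [9] (see also Schramm [14] and Scholtes [12], [13]): a coherently oriented map with branching number at most four is a homeomorphism. The second cannot be bypassed, since Theorem 3 contains it (see Section 5). There are direct arguments for linear complementarity problems [10], simply switched maps with independent kinks [6], and variational inequalities over polyhedra [7], but they use structure that is absent here.

The classical route to the branching number theorem is topological. One deletes the images of the faces of codimension three or more, shows that the map is a covering over what remains, uses simple connectivity to count the sheets, and then returns to the deleted points.

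We instead fix one right-hand side $q$ and follow a polygonal Newton path from a point $z$ to a solution of $f=q$. For $z$ outside a set of codimension two, the path is unique and its endpoint depends continuously on $z$. Such a set does not disconnect $\mathbb R^d$, and there are finitely many solutions, so all these paths end at one solution $z^*$. Their lengths give
$$\|z-z^*\|\le L\,\|f(z)-q\|\qquad\text{for all } z.$$
Existence, uniqueness, and Lipschitz dependence are thus obtained together.

The ingredients have earlier sources. The path is that of Katzenelson [8] and Fujisawa and Kuh [3]. Its existence from almost every starting point is also noted in [6, Section 5]. Inverting a local homeomorphism through the basins of its Newton flow is the method of De Marco, Gorni, and Zampieri [1], which builds on an equation of Ważewski. The fold argument and the angle count of Section 2 are classical; see [2], [9], [13], and, for injective maps, [11]. Our contribution is to run the basin argument on a connected dense set chosen for the given $q$, so that it replaces both the covering argument and the separate proof of the Lipschitz property.

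## 2 Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and faces of polyhedra are nonempty.

A *polyhedral subdivision* of $\mathbb R^d$ is a cover by polyhedra $\Omega_1,\dots,\Omega_K$ with nonempty interiors, called *cells*, any two of which are disjoint or meet in a proper face of both. A face of a cell is called simply a *face*. A function $f$ on $\mathbb R^d$ is *piecewise affine* if it agrees on each cell $\Omega_j$ of such a subdivision with an affine function $f_j(z)=A_jz+a_j$. It is then continuous. Its *branching number* is the largest number of cells that share a face of dimension $d-2$. If the $A_j$ are square and their determinants are all positive or all negative, $f$ is *coherently oriented*.

Let $G$ be a multivalued map with nonempty values. It is *Lipschitzian* if there is a $\gamma>0$ with $G(q)\subseteq G(q')+\gamma\|q-q'\|\mathbb B$ for all $q,q'$. It is *lower semicontinuous* if, whenever $q^i\to q$, every point of $G(q)$ is a limit of points $z^i\in G(q^i)$. The first property clearly implies the second.

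**Lemma 1** *The complement $X$ in $\mathbb R^d$ of finitely many affine subspaces $Z_i$ of dimension at most $d-2$ is dense and connected.*

**Proof.** A finite union of proper affine subspaces is nowhere dense, so $X$ is dense. For the same reason, given $z,z'\in X$, there is a point $u$ outside the affine hulls of all the sets $Z_i\cup\{z\}$ and $Z_i\cup\{z'\}$. The segments $[z,u]$ and $[u,z']$ lie in $X$. ∎

We need the usual local form of a piecewise affine map $f:\mathbb R^d\to\mathbb R^d$ whose matrices are nonsingular. Fix a point $z$, say in $\Omega_1$. Let $F$ be the face of $\Omega_1$ that has $z$ in its relative interior, and put $c=d-\dim F$. If $z\in\Omega_j$, then the common face $\Omega_1\cap\Omega_j$ contains $F$, so $F$ is also a face of $\Omega_j$.

Translate so that $z=0$ and $f(z)=0$, and replace $f$ by $A_1^{-1}f$. Choose coordinates $(v,w)\in\mathbb R^{d-c}\times\mathbb R^c$ in which $F$ spans $\{w=0\}$. Near $0$, each cell containing $0$ coincides with its tangent cone $\mathbb R^{d-c}\times C_j$. The polyhedral cones $C_j$ contain no lines, have nonempty disjoint interiors, and cover $\mathbb R^c$. For these cells, $A_1^{-1}A_j$ fixes $F$ pointwise and is therefore block triangular. Hence, near $0$,
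$$f(v,w)=\big(v+h(w),\,g(w)\big), \tag{1}$$
where $g$ and $h$ are continuous on $\mathbb R^c$ and linear on each $C_j$. The determinant of $g$ on $C_j$ is $\det A_j/\det A_1$.

**Theorem 1** *A piecewise affine map $f:\mathbb R^d\to\mathbb R^d$ that is open or injective is coherently oriented.*

**Proof.** Every $A_j$ is nonsingular, since otherwise $f$ would be neither open nor injective on the interior of $\Omega_j$. Suppose that both determinant signs occur. Let $U^+$ and $U^-$ be the unions of the cells of each sign. These closed sets have nonempty interiors and cover $\mathbb R^d$. By Lemma 1, they have a common point $z$ outside the affine hulls of all faces of dimension at most $d-2$.

At $z$ we have $c=1$, and the function $g$ in (1) has slopes of opposite signs on the two half-lines. Thus $g$ folds $\mathbb R$ onto a half-line with endpoint $0$, and $f$ is not open. There are also $w\ne w'$ arbitrarily near $0$ with $g(w)=g(w')$. The points $(-h(w),w)$ and $(-h(w'),w')$ have the same image, so $f$ is not injective either. ∎

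**Lemma 2** *Let $f:\mathbb R^d\to\mathbb R^d$ be piecewise affine and coherently oriented, with branching number at most four. Then $f$ is a local homeomorphism at every point that lies in no face of dimension at most $d-3$.*

**Proof.** At such a point $c\le2$, and the pieces of $g$ have positive determinants. It suffices to show that $g$ is bijective. Indeed, $g^{-1}$ is then linear on each of the closed cones $g(C_j)$, hence continuous, and the right side of (1) has the continuous inverse $(v,w)\mapsto\big(v-h(g^{-1}(w)),\,g^{-1}(w)\big)$.

Bijectivity is clear for $c\le1$. For $c=2$, the $C_j$ are at most four sectors, which we list counterclockwise. Since the pieces of $g$ preserve orientation, the image sectors also follow one another counterclockwise. Each begins where the previous one ends, and the last ends where the first begins. Their angles therefore add up to a positive multiple of $2\pi$. Each angle is less than $\pi$, so the sum is less than $4\pi$ and must equal $2\pi$. The image sectors thus go around the origin exactly once, and $g$ is bijective. ∎

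## 3 The main result

The following estimate is the heart of the proof.

**Theorem 2** *Let $f:\mathbb R^d\to\mathbb R^d$ be piecewise affine and coherently oriented, with branching number at most four, and put $L=\max_j\|A_j^{-1}\|$. For every $q\in\mathbb R^d$ there is a point $z^*$ with $f(z^*)=q$ and*
$$\|z-z^*\|\le L\,\|f(z)-q\|\qquad\text{for all } z\in\mathbb R^d. \tag{2}$$
*In particular, $f$ is bijective and $f^{-1}$ is Lipschitzian with constant $L$.*

**Proof.** Subtracting $q$ from $f$, we may assume that $q=0$. Let $E$ be the union of the linear spans of the sets $f(F)$, where $F$ runs over the faces of dimension at most $d-3$. (If there are no such faces, $E$ is empty.) Since $f$ is affine on $F$, each span has dimension at most $d-2$. By Lemma 1, the set
$$X=\mathbb R^d\setminus\bigcup_{j=1}^K f_j^{-1}(E)$$
is dense and connected.

Fix $z\in X$ and put $y(t)=(1-t)f(z)$. A *Newton path from $z$* is a continuous map $p:[0,1]\to\mathbb R^d$ with
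$$p(0)=z,\qquad f(p(t))=y(t)\quad(0\le t\le1).$$
Since $f(z)\notin E$ and $E$ is a union of linear subspaces, $y(t)\notin E$ for $t<1$. So Lemma 2 gives:

$(*)$ *If $0\le t<1$, then $f$ is a local homeomorphism at every point of $f^{-1}(y(t))$.*

*Step 1: There is a polygonal Newton path from $z$ with speed at most $L\|f(z)\|$.* Start with $p(0)=z$, and suppose that $p$ has been constructed on $[0,s]$, where $s<1$. The cells containing $p(s)$ cover a neighborhood of $p(s)$. By $(*)$, their images cover a neighborhood of $y(s)$. So for one of these cells, $\Omega_j$, the closed convex set $f(\Omega_j)$ contains both $y(s)$ and some $y(t)$ with $s<t\le1$. Let $s'$ be the largest such $t$, and extend $p$ by
$$p(t)=f_j^{-1}(y(t))\in\Omega_j\qquad(s\le t\le s').$$
This piece has velocity $-A_j^{-1}f(z)$. By the maximality of $s'$, the index $j$ is never used again, so we reach $t=1$ in at most $K$ steps.

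*Step 2: The Newton path from $z$ is unique.* The set of times in $[0,1)$ at which two such paths agree contains $0$. It is closed in $[0,1)$ by continuity and open by $(*)$. Hence the paths agree on $[0,1)$, and by continuity also at $1$.

*Step 3: All Newton paths from points of $X$ have the same endpoint.* Every endpoint is a zero of $f$, and each cell contains at most one zero. For a zero $a$, let $X_a$ be the set of points of $X$ whose path ends at $a$. By Steps 1 and 2, these finitely many sets are disjoint and cover $X$.

Each $X_a$ is closed in $X$. Indeed, let $z^i\in X_a$ converge to $z\in X$. By Step 1, the paths from the $z^i$ are uniformly bounded and have a common Lipschitz constant. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Its limit is a Newton path from $z$ that ends at $a$, so $z\in X_a$. Since $X$ is connected, it follows that $X=X_{z^*}$ for a single zero $z^*$.

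The speed bound of Step 1 now gives (2) for $z\in X$, and density gives it for all $z$. Finally, (2) shows that $z^*$ is the only solution of $f(z)=q$. Taking $z=f^{-1}(q')$ in (2) gives the Lipschitz estimate. ∎

We turn to the setting of [15]. Assume that $\psi:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ satisfies these conditions:

(a) it is piecewise affine and surjective;

(b) its branching number is at most four;

(c) for some $P\in\mathbb R^{n\times k}$ and $Q\in\mathbb R^{m\times k}$, and all $x,y,r$,
$$\psi(x,y)=r\iff\psi(x-Pr,\,y-Qr)=0.$$

Given $M\in\mathbb R^{l\times n}$ and $N\in\mathbb R^{l\times m}$, put
$$H(x,y)=\big(Mx+Ny,\ \psi(x,y)\big),\qquad \mathcal S(q)=H^{-1}(q,0)\quad(q\in\mathbb R^l).$$
The map $H$ is affine on the cells of $\psi$, so it is piecewise affine with branching number at most four.

**Theorem 3** (Sznajder and Gowda [15]) *If $\psi$ satisfies (a)–(c) and $n+m=k+l$, then the following four statements are equivalent.*

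*(i) $\mathcal S$ has nonempty values and is Lipschitzian on $\mathbb R^l$.*

*(ii) $\mathcal S$ has nonempty values and is lower semicontinuous on $\mathbb R^l$.*

*(iii) $\mathcal S(q)$ is a single point for every $q\in\mathbb R^l$.*

*(iv) The map $H$ is coherently oriented.*

**Proof.** As observed in [15], condition (c) gives
$$H^{-1}(q,r)=(Pr,Qr)+\mathcal S(q-MPr-NQr), \tag{3}$$
because $H(x,y)=(q,r)$ is equivalent to $H(x-Pr,\,y-Qr)=(q-MPr-NQr,\,0)$.

If (iii) holds, then $H$ is injective by (3). If (ii) holds, then (3) shows that $H^{-1}$ has nonempty values and is lower semicontinuous. Every sequence converging to a value $H(z)$ is then the image of a sequence converging to $z$, so $H$ is open. In either case Theorem 1 gives (iv).

If (iv) holds, then by Theorem 2 the map $H^{-1}$ is everywhere defined, single-valued, and Lipschitzian. The same is true of $\mathcal S=H^{-1}(\cdot,0)$, which gives (i) and (iii). Finally, (i) implies (ii). ∎

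## 4 Applications

We recall how Theorem 3 covers the three problems treated in [15]. In each, $\psi$ is a componentwise minimum $y^1\wedge\dots\wedge y^s$ of some of the vector variables. Condition (a) is clear, and (c) holds by subtracting $r$ from every $y^i$. A cell is specified by choosing, in each coordinate, a vector that attains the minimum. A face of codimension two comes from one three-way tie or from two two-way ties. It lies in three or four cells, so (b) holds.

**The horizontal problem.** For $A,B\in\mathbb R^{n\times n}$, the system $Ax-By=q$, $x\wedge y=0$ corresponds to
$$H(x,y)=(Ax-By,\ x\wedge y).$$

**The vertical problem.** For $M_1,\dots,M_s\in\mathbb R^{n\times n}$, the equation $(M_1x+q_1)\wedge\dots\wedge(M_sx+q_s)=0$ corresponds to
$$H(x,y^1,\dots,y^s)=(y^1-M_1x,\ \dots,\ y^s-M_sx,\ y^1\wedge\dots\wedge y^s).$$

**The mixed problem.** For square matrices $A$ and $D$, the system $Ax+By+a=0$, $y\wedge(Cx+Dy+b)=0$ corresponds to $q=(-a,b)$ and
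$$H(x,y,u)=(Ax+By,\ u-Cx-Dy,\ u\wedge y).$$

The added variables are affine functions of the original unknowns and of $q$, so they do not affect statements (i)–(iii). For each problem, therefore, an everywhere nonempty solution map is Lipschitzian if and only if it is lower semicontinuous, and if and only if it is single-valued. The determinant conditions on the data that express (iv) can be found in [15, Section 4].

## 5 Concluding Remarks

Theorem 3 contains the branching number theorem. Given a piecewise affine $f:\mathbb R^n\to\mathbb R^n$ with branching number at most four, take $\psi(x,y)=y-f(x)$, $M=P=0$, and $N=Q=I$. Then $\mathcal S(q)=f^{-1}(q)\times\{q\}$, and the matrices of $H$ have determinants $\det A_j$. So the implication from (iv) to (iii) says that $f$ is bijective whenever it is coherently oriented.

The bound four was used only in the angle count of Lemma 2. Without it, a coherently oriented $f$ is still a local homeomorphism wherever $c\le1$. If $E$ is built from the faces of dimension at most $d-2$, then $X$ remains dense, though it need not be connected. Step 1 and density then give
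$$\operatorname{dist}\big(z,f^{-1}(q)\big)\le L\,\|f(z)-q\|\qquad\text{for all } z \text{ and } q.$$
Thus $f$ is onto and its multivalued inverse is Lipschitzian. Together with Theorem 1, this also recovers the theorem of Gowda and Sznajder quoted in the Introduction.
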